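\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Bias}{Bias}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mV}{\mathbb{V}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\ws}{w_*}
\newcommand{\cdm}{\hat V_{\mathrm{CDM}}}

\title{Off-Policy Evaluation with Large Action Spaces\\ when the Action Embedding Is Hidden}
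\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider off-policy evaluation from $n$ records of a contextual bandit with $N$ actions. If an action embedding with $m$ values carries the whole effect of the action, marginalized estimators reduce the mean squared error from order $N/n$ to order $m/n$. Such an embedding is seldom available, so one tries to learn it, or the direct effect that it would remove, from the logs. We determine how much this can achieve. Suppose that a perfect embedding exists but is not observed, that the evaluation policy is personalized, and that $N\le n\le N^2$. Under uniform logging the minimax error is
\[
\frac{N}{4n}\Big(1-\Theta\Big(\frac{\log^2m}{m^2}+\sqrt{\frac Nn}\Big)\Big),
\]
where $N/(4n)$ is the worst-case variance of the doubly robust estimator with a constant reward model. Any estimator that halves this variance has worst-case squared bias at least of order $\min\{1,m^2N/n\}$. The hidden embedding does help when support is deficient. If the recommended action is never logged, the minimax error is of order $\min\{1,Nm^2/(n\log^2m)\}$. We attain this rate in polynomial time with a new estimator, the \textit{Cycle-corrected Direct Method (CDM)}.
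\end{abstract}

\section{Introduction}
A recommender system chooses among thousands of items for each user, and its operators would like to know the value of a new policy before they deploy it. \textit{Off-policy evaluation (OPE)} estimates this value from the logs of an earlier policy. Importance weighting and its doubly robust form \cite{dudik} have a variance that grows with the number of actions. Marginalized Inverse Propensity Scoring (MIPS) \cite{mips} avoids the growth by weighting an embedding of the action, but it is biased if the action also affects the reward directly. Shimizu and Forastiere \cite{mdr} observed that a perfect embedding is hard to find. Their Marginalized Doubly Robust (MDR) estimator leaves the direct effect to a regression model, as does OffCEM \cite{offcem}. They report that the bias of MDR falls as the logs grow, and they close by asking for an algorithm that constructs a better embedding. Learned embeddings have been studied empirically in \cite{cief}.

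Both remedies presume that a perfect embedding is useful even when nobody has recorded it. We ask whether this is so: \textit{what is the mere existence of a perfect embedding worth?} For a personalized policy there is reason for hope. Its value is an average over all actions, so the errors made in learning the embeddings of individual actions might cancel.

We answer the question with matching finite-sample bounds (Theorem~\ref{thm:main}). Under uniform logging, the hidden embedding saves only a fraction of order $\log^2m/m^2$ of the error of the doubly robust estimator. Even a single hidden bit rules out a better rate. The variance reduction for which MDR is designed must be paid for by a squared bias that is larger than this error by a factor of order $m^2$, until the bias reaches constant order (Proposition~\ref{prop:bias}). On the other hand, when the recommended actions are logged rarely or never, the hidden embedding has the effect of capping the importance weight at $Nm^2/\log^2m$. We construct an estimator that achieves this without recovering the embedding.

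\section{Background}
Let $\calA=[N]$ with $N\ge2$, and let rewards lie in $[0,1]$. The context space is arbitrary, so contexts need not repeat. The logged data are
\[
\calD=\{(x_i,a_i,e_i,r_i)\}_{i=1}^n\sim\prod_{i=1}^n p(x_i)\,\pi_b(a_i|x_i)\,p(e_i|x_i,a_i)\,p(r_i|x_i,a_i,e_i).
\]
Here $\pi_b$ is the known behavior policy and $e$ is whatever embedding was recorded. We assume nothing about the quality of $e$. With $q(x,a):=\mE[r|x,a]$, the value of the evaluation policy $\pi_e$ and the error of an estimator $\hat V$ are
\[
V:=\mE_{p(x)\pi_e(a|x)}[q(x,a)],\qquad \MSE(\hat V):=\mE[(\hat V-V)^2]=\Bias(\hat V)^2+\mV[\hat V].
\]

\begin{assumption}[Hidden Perfect Embedding]\label{as:hidden}
For a known $m\ge2$, there are an unknown distribution $p(h|a)$ on $[m]$ and an unknown function $g(x,h)\in[0,1]$ such that $q(x,a)=\sum_{h=1}^m p(h|a)\,g(x,h)$.
\end{assumption}

This holds whenever the action has no direct effect on the reward given $x$ and an unrecorded $m$-valued embedding $h$, such as the true genre of a film. It matters that $p(h|a)$ does not depend on $x$. Otherwise $h\sim\mathrm{Bernoulli}(q(x,a))$ would always be a perfect embedding.

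Fix $p(x)$, $\pi_b$, $\pi_e$ and $p(e|x,a)$, and let $\calP_m$ be the set of reward distributions that satisfy Assumption~\ref{as:hidden}. Our object is the minimax error
\[
\calR_m:=\inf_{\hat V}\ \sup_{\calP_m}\ \MSE(\hat V).
\]
Estimators may be randomized and may use everything that we have fixed. Our own estimators use neither $p(x)$ nor $e$. We determine $\calR_m$ for the following designs.

\begin{assumption}[Personalized Evaluation Policy]\label{as:design}
The policy $\pi_e$ chooses a single action $t(x)$. There are $\kappa\ge1$ and $\ws\in[2,\infty]$ such that $\mP(t(x)=a)\le\kappa/N$ for every $a$, and for every $x$,
\[
\pi_b(t(x)|x)=\frac1{\ws},\qquad \frac1{\kappa N}\le\pi_b(a|x)\le\frac\kappa N\quad\text{for }a\ne t(x).
\]
\end{assumption}

Thus $\ws$ is the importance weight of the recommended action. Uniform logging has $\ws=N$, and $\ws=\infty$ means that no user was ever shown the action that $\pi_e$ recommends to that user. The positive constants $c,C$, and those implied by $\asymp$, $\gtrsim$ and $\Theta$, depend only on $\kappa$. For matrices, $\|\cdot\|$ is the operator norm.

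\section{Existing Estimators}
\subsection{Doubly Robust}
The Doubly Robust (DR) estimator \cite{dudik} with the constant reward model $1/2$ is
\[
\hat V_{\mathrm{DR}}:=\frac12+\frac{\ws}{n}\sum_{i=1}^n\ind\{a_i=t(x_i)\}\Big(r_i-\frac12\Big).
\]
For finite $\ws$ it is unbiased, and its variance is at most $\ws/(4n)$. Without structure on the rewards, importance weighting is minimax optimal up to constants \cite{wang}. It is not available under deficient support \cite{deficient}.

\subsection{Marginalized Doubly Robust}
Let $p(e|x,\pi):=\sum_a\pi(a|x)p(e|x,a)$ and $w(x,e):=p(e|x,\pi_e)/p(e|x,\pi_b)$. Given a regression model $\hat q$, MDR \cite{mdr} is
\[
\hat V_{\mathrm{MDR}}:=\frac1n\sum_{i=1}^n\Big\{\mE_{\pi_e(a|x_i)p(e|x_i,a)}[\hat q(x_i,a,e)]+w(x_i,e_i)\big(r_i-\hat q(x_i,a_i,e_i)\big)\Big\},
\]
and MIPS \cite{mips} is the case $\hat q=0$. Suppose that logging is uniform, that the recorded embedding is the perfect one, and that $p(h|a)$ is known. Then
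\[
\mE[w(x,h)^2]=\sum_h\frac{\mE[p(h|t(x))^2]}{N^{-1}\sum_ap(h|a)}\le\kappa m,
\]
so MDR with $\hat q=1/2$ is unbiased with variance at most $\kappa m/(4n)$. This is the benchmark that one hopes to approach by learning. The analyses in \cite{mdr,offcem} express the bias through the error $q-\hat q$, but do not say how small the logs allow this bias to be.

\subsection{Low-Rank Direct Methods}
Under Assumption~\ref{as:hidden} the reward function has rank at most $m$. Xi, Yu and Chen \cite{xi} use low rank for OPE without common support. They treat finitely many contexts, and their finite-sample bound has a discrepancy term that does not decrease with $n$. When $x$ is uniform on $\calA$, $t(x)=x$, and logging is uniform over the other actions, that term is of order $\sqrt m$. Xia and Yuan \cite{xia} estimate linear forms of a low-rank matrix whose nonzero singular values lie well above the noise level. Assumption~\ref{as:hidden} gives no such guarantee, and singular values at the noise level turn out to determine $\calR_m$.

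\subsection{Estimators of Spectral Sums}\label{sec:spectral}
Our tools come from functional estimation, where polynomial approximation gives upper bounds and moment matching gives lower bounds \cite{lns,cailow}. Traces of matrix powers are estimated by sums over cycles in \cite{kv17,khetan}. Kong and Valiant \cite{kv18} approximate the identity function by polynomials without constant and linear terms, as we do. The closest technical work is that of Th\'epaut and Verzelen \cite{tv}, who gain a logarithm over the plug-in estimator of the nuclear norm of a fully observed matrix in Gaussian noise. In our problem the matrix is sparsely sampled, its diagonal may be missing, and its signal may have any strength. Moreover, our lower bound has to preserve the exact leading term $\ws/(4n)$.

\section{Proposed Estimator}
\subsection{Cycle-corrected Direct Method}\label{sec:cdm}
The estimator works under a weaker design condition, which allows a stochastic $\pi_e$. Assumption~\ref{as:design} implies it with $\calU(x)=\{t(x)\}$.

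\begin{assumption}[Few Deficient Actions]\label{as:few}
There are known sets $\calU(x)\subset\calA$ with $|\calU(x)|\le\kappa$ such that $\pi_b(a|x)\ge1/(\kappa N)$ for $a\notin\calU(x)$. For every $a$, $\mP(a\in\calU(x))\le\kappa/N$ and $\mE_{p(x)}[\pi_e(a|x)]\le\kappa/N$.
\end{assumption}

Define the $N\times N$ matrices
\[
M_{ba}:=\mE_{p(x)}[\pi_e(b|x)\,q(x,a)],\qquad S:=\tfrac12(M+M^\top).
\]
Then $V=\tr S$. Under Assumption~\ref{as:hidden}, $M$ has rank at most $m$, so $S$ has rank at most $2m$.

We turn each record into a random matrix $\xi_i$. Draw $b_i\sim\pi_e(\cdot|x_i)$. Reject the record if $a_i\in\calU(x_i)$, and otherwise accept it with probability $r_i/(\kappa N\pi_b(a_i|x_i))$. A rejected record gives $\xi_i=0$. An accepted record gives $\xi_i=\kappa NE_{b_ia_i}$ or $\xi_i=\kappa NE_{a_ib_i}$ with equal probability, where $E_{ba}$ is a matrix unit.

From the first half of the logs we compute a symmetric estimate $\hat S$ of rank at most $2m$ by a trimmed spectral method (Lemma~\ref{lem:pilot}). Its error in operator norm is of order
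\[
\rho:=C_0\kappa^2\sqrt{N/n},
\]
where $C_0\ge7$ is the absolute constant of that lemma. Let $K$ be the largest odd integer with $5^{K-1}\le m$. From the second half we take $K$ disjoint folds of $\lfloor n/(2K)\rfloor$ records. Let $Y_j$ be the mean of $\xi_i-\hat S$ over fold $j$, and put
\[
\hat p_k:=\frac1{(K)_k}\sum_{j_1,\dots,j_k\text{ distinct}}\tr(Y_{j_1}\cdots Y_{j_k}),\qquad (K)_k:=\frac{K!}{(K-k)!}.
\]
With $T_K$ the Chebyshev polynomial, define coefficients $f_k$ by
\begin{equation}\label{eq:f}
f(z):=z-(-1)^{(K-1)/2}\frac\rho KT_K\Big(\frac z\rho\Big)=\sum_{k=3}^Kf_kz^k .
\end{equation}
The \textit{\textbf{C}ycle-corrected \textbf{D}irect \textbf{M}ethod} is
\[
\cdm:=\tr\hat S+\sum_{k=3}^Kf_k\,\hat p_k,\qquad\text{clipped to }[0,1].
\]
If $n<Nm^2/\log^2m$, we simply set $\cdm:=1/2$.

The first term is a direct method, and its error is the trace of the residual $S-\hat S$. DR would estimate this trace from the diagonal, that is, from the records in which the two policies agree. CDM uses cycles of records instead. In a cycle of length three, a user who should receive $a$ was shown $a'$, a user who should receive $a'$ was shown $a''$, and a user who should receive $a''$ was shown $a$. Cycles estimate the higher power sums of the eigenvalues of the residual. Since at most $4m$ eigenvalues are nonzero, these power sums approximately determine the first one.

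All the $\hat p_k$ can be computed with $K2^K=O(\sqrt m\log m)$ matrix products. Indeed, the sum $P_T$ of the products of $(Y_j)_{j\in T}$ in all orders satisfies $P_T=\sum_{j\in T}P_{T\setminus\{j\}}Y_j$.

\subsection{Theoretical Analysis}
We first bound the error of CDM. The bound needs neither common support nor any condition on the strength of the hidden effects.

\begin{proposition}[MSE of CDM]\label{prop:cdm}
Under Assumptions~\ref{as:hidden} and~\ref{as:few}, for $n\le N^2$,
\[
\MSE(\cdm)\le C\,\frac{Nm^2}{n\log^2m}.
\]
The proof is in Appendix~\ref{app:cdm}.
\end{proposition}

The corresponding bound for the uncorrected estimate $\tr\hat S$ is $CNm^2/n$. The next two results hold for all estimators and all $n$. In particular, they cover MIPS and MDR with any recorded embedding, and with any embedding or regression model trained on the logs.

\begin{proposition}[Bias Forced by Variance Reduction]\label{prop:bias}
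Let Assumption~\ref{as:design} hold with $\ws\le N$. If $\mV[\hat V]\le\ws/(8n)$ throughout $\calP_m$, then
\[
\sup_{\calP_m}\ \Bias(\hat V)^2\ge c\,\min\Big\{1,\ \frac{m^2\ws}{n}\Big\}.
\]
The proof is in Appendix~\ref{app:bias}.
\end{proposition}

Under uniform logging, then, an estimator with half the worst-case variance of DR has a bias of constant order as long as $n\le Nm^2$. DR itself is accurate as soon as $n\gg N$.

\begin{proposition}[Lower Bound for All Estimators]\label{prop:lower}
Under Assumption~\ref{as:design}, with $W:=\min\{\ws,N\}$,
\[
\frac1{\calR_m}\le\frac{4n}{\ws}+C\Big(1+\sqrt{\frac n{\ws}}+\frac{n\log^2m}{Wm^2}\Big).
\]
The proof is in Appendix~\ref{app:lower}.
\end{proposition}

Averaging DR with CDM, or shrinking the mean reward of the recommended actions toward $1/2$, matches this bound. This gives our main result.

\begin{theorem}[Minimax Error with a Hidden Embedding]\label{thm:main}
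Under Assumption~\ref{as:design}, for all $m\ge2$ and $1\le n\le N^2$,
\begin{equation}\label{eq:rate}
\calR_m\asymp\min\Big\{1,\ \frac{\ws}n,\ \frac{Nm^2}{n\log^2m}\Big\}.
\end{equation}
If $\ws\ge N$, then more precisely
\begin{equation}\label{eq:precision}
\frac1{\calR_m}-\frac{4n}{\ws}\asymp1+\sqrt{\frac n{\ws}}+\frac{n\log^2m}{Nm^2}.
\end{equation}
The proof is in Appendix~\ref{app:main}.
\end{theorem}

Equation \eqref{eq:precision} separates three sources of precision. The $n/\ws$ records on which the policies agree supply $4n/\ws$. The boundedness of the rewards supplies $1+\sqrt{n/\ws}$, as it does for a Bernoulli mean. The last term is the worth of the hidden embedding: it takes about $Nm^2/\log^2m$ other records to replace one record of the recommended action.

\section{Synthetic Instances}\label{sec:instances}
Our results are analytical, and we report no simulations. This section describes the instances behind the lower bounds.

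\subsection{Construction}
For a matrix $Q\in[0,1]^{N\times N}$, let the reward given $(x,a,e)$ be Bernoulli with mean $Q_{t(x),a}$. We use matrices of the form
\begin{equation}\label{eq:Q}
Q_{ba}=\frac12+\sum_{j=1}^Js_j\,u_j(b)\,u_j(a),\qquad u_j\in\{-1,1\}^N,\qquad \eta:=\sum_{j=1}^J|s_j|\le\frac14 .
\end{equation}
Each $u_j$ is a hidden binary attribute of the actions. The reward changes by $\pm s_j$ according to whether the displayed action shares this attribute with the recommended one. The value is $V=\frac12+\sum_js_j$.

The instance \eqref{eq:Q} belongs to $\calP_m$ whenever $2J\le m$. This is clear if $\eta=0$. Otherwise take $h=(j,\sigma)\in[J]\times\{-1,1\}$ and
\[
p(h|a)=\frac{|s_j|}{\eta}\,\ind\{u_j(a)=\sigma\},\qquad g(x,h)=\frac12+\eta\,\mathrm{sign}(s_j)\,u_j(t(x))\,\sigma .
\]

\subsection{Results}
These instances would be easy if $h$ were recorded. With uniform logging and balanced attributes, the marginal importance weight is $0$ or $2$. When $h$ is hidden, a random attribute with $|s_j|\le c\sqrt{N/n}$ cannot be detected reliably under uniform logging, and yet it shifts the value by $s_j$. These shifts add up over attributes, and they do not cancel over actions. Table~\ref{tab} collects the consequences.

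\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Perfect embedding & Logging & Estimator & Worst-case MSE\\
\midrule
recorded, $p(h|a)$ known & uniform & MDR & $\le\kappa m/(4n)$\\[3pt]
hidden & uniform & optimal & $\frac N{4n}\big(1-\Theta\big(\frac{\log^2m}{m^2}+\sqrt{N/n}\big)\big)$\\[3pt]
hidden & uniform & variance $\le\frac N{8n}$ & $\gtrsim\min\{1,Nm^2/n\}$\\[3pt]
hidden & $\ws=\infty$ & CDM (rate optimal) & $\asymp\min\{1,Nm^2/(n\log^2m)\}$\\
\bottomrule
\end{tabular}
\caption{Errors under Assumption~\ref{as:design} for $N\le n\le N^2$.}\label{tab}
\end{table}

\section{Conclusion and Future Work}
We determined the minimax error of OPE when a perfect action embedding exists but is not observed. Under uniform logging, no learned embedding and no regression model improves the worst-case rate of DR. A guarantee that MDR does better must therefore rest on more than the existence of a small embedding, for example on outside knowledge of it or on the absence of weak effects. Under deficient support, existence alone suffices for accurate evaluation, and CDM attains the optimal rate.

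Several questions remain. Our upper bounds require $n\le N^2$, and we have not determined the second-order term when $\ws<N$. The constants of CDM are conservative, and a practical version would choose $\rho$ from the data. It would also be useful to treat evaluation policies whose recommendations follow a heavy-tailed popularity distribution.

\appendix

\section{Proof of the MSE bound of CDM}\label{app:cdm}
The claim is trivial if $n<Nm^2/\log^2m$, so assume $Nm^2/\log^2m\le n\le N^2$. The definition of $K$ gives
\begin{equation}\label{eq:K}
\tfrac12\log_5m\le K\le\sqrt m\le\frac m{\log m}\le\sqrt{n/N}\le\sqrt N .
\end{equation}
In particular $n\ge NK^2\ge2K$, so each fold has at least $n/(4K)$ records.

Let $M^\circ_{ba}:=\mE[\pi_e(b|x)q(x,a)\ind\{a\notin\calU(x)\}]$ and $S^\circ:=\frac12(M^\circ+M^{\circ\top})$. The entries of $S^\circ$ lie in $[0,\kappa/N]$, and $\mP(\xi_i=\kappa NE_{ba})=S^\circ_{ba}/(\kappa N)$. Hence, for every matrix $A$,
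\begin{equation}\label{eq:xi}
\mE[\xi_i]=S^\circ,\qquad \mE\langle A,\xi_i\rangle^2=\kappa N\sum_{b,a}A_{ba}^2S^\circ_{ba}\le\kappa^2\|A\|_F^2 .
\end{equation}
The matrix $M-M^\circ$ is nonnegative, with row sums at most $\kappa^2/N$ and column sums at most $\kappa/N$. By Schur's test and $n\le N^2$,
\begin{equation}\label{eq:D}
\|S-S^\circ\|\le\frac{\kappa^2}N\le\frac{\rho}{7\sqrt N}.
\end{equation}

\subsection{The initial estimate}
We use trimming, as in \cite{kmo}, through the following result of Le, Levina and Vershynin \cite[Theorem~2.1 with $r=2$]{llv}. Let $A$ be the adjacency matrix of a graph on $N$ vertices with independent edges of probabilities $p_{ab}$, and let $\bar d=N\max p_{ab}$. With probability at least $1-N^{-2}$ the following holds. If the edges at any set of at most $10N/\bar d$ vertices are deleted, and the resulting graph has adjacency matrix $A'$ and maximal degree $d'$, then $\|A'-\mE A\|\le C(\sqrt{\bar d}+\sqrt{d'})$ for an absolute constant $C$.

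\begin{lemma}\label{lem:pilot}
For a sufficiently large absolute constant $C_0$, one can compute in polynomial time, from the first $\lfloor n/2\rfloor$ records, a symmetric matrix $\hat S$ of rank at most $2m$ such that $\|\hat S-S\|\le\rho/4$ with probability at least $1-C/N$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Put $d:=n/N\in[1,N]$. Draw $n_0\sim\mathrm{Poisson}(n/4)$, and output $0$ if $n_0>n/2$. This has probability at most $e^{-n/12}$, so we may analyze the procedure as if the supply of records were unlimited.

For $a\ne b$, let $X_{ab}$ count the $i\le n_0$ with $\xi_i\in\{\kappa NE_{ab},\kappa NE_{ba}\}$, and put $X_{aa}=0$. For $a<b$ these counts are independent Poisson variables with means $dS^\circ_{ab}/(2\kappa)\le d/(2N)$. Write $X=\sum_{j\ge1}A_j$ with $(A_j)_{ab}=\ind\{X_{ab}\ge j\}$. Each $A_j$ is a graph with independent edges. Its edge probabilities are at most $(d/(2N))^j\le d_j/N$, where $d_j:=2^{-j}d$.

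For each $j$ with $d_j\ge1$, form $A_j'$ by deleting all edges at vertices of degree above $12d_j$. If $T$ is the set of these vertices and $|T|>10N/d_j$, then more than $6d_j|T|>60N$ edges meet $T$. For a fixed $T$ the expected number of such edges is at most $d_j|T|$. A sum $Z$ of independent Bernoulli variables satisfies $\mP(Z\ge y)\le2^{-y}$ for $y\ge6\mE Z$. A union bound over $T$ therefore gives $|T|\le10N/d_j$, except with probability $2^{-59N}$. The cited theorem then gives $\|A_j'-\mE A_j\|\le C\sqrt{d_j}$, except with further probability $N^{-2}$. There are at most $\log_2N$ such indices $j$, and the remaining ones satisfy $\sum\|\mE A_j\|\le\sum d_j\le2$.

Put $\tilde S:=(2\kappa/d)\sum_{j:d_j\ge1}A_j'$. The matrix $(2\kappa/d)\mE X$ is $S^\circ$ with its diagonal removed. Thus, with probability at least $1-C/N$,
\[
\|\tilde S-S\|\le\frac{2\kappa}d\big(C\sqrt d+2\big)+\frac\kappa N+\frac{\kappa^2}N\le\frac{C\kappa^2}{\sqrt d}.
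\]
Obtain $\hat S$ from $\tilde S$ by keeping the $2m$ eigenvalues of largest modulus. As $S$ has rank at most $2m$, we have $\|\hat S-\tilde S\|\le\|S-\tilde S\|$, and so $\|\hat S-S\|\le2\|\tilde S-S\|$.
\end{proof}

From now on we condition on an $\hat S$ with $\|\hat S-S\|\le\rho/4$, and put
\[
\Delta:=S-\hat S,\qquad \Delta^\circ:=S^\circ-\hat S .
\]
Both matrices are symmetric with norm at most $\rho/2$, and $\Delta$ has rank at most $4m$. The $Y_j$ are independent with mean $\Delta^\circ$, so $\mE[\hat p_k]=\tr((\Delta^\circ)^k)$.

\subsection{The variance of the cycle statistics}
\begin{lemma}\label{lem:cycle}
For $1\le k\le K$, $\mV[\hat p_k]^{1/2}\le(2\rho)^k$.
\end{lemma}

\begin{proof}
Let $Z_j:=Y_j-\Delta^\circ$. By \eqref{eq:xi}, $\mE\langle A,Z_j\rangle^2\le s^2\|A\|_F^2$ with $s^2:=4K\kappa^2/n$. Substitute $Y_j=\Delta^\circ+Z_j$ in $\hat p_k$ and expand. Then $\hat p_k-\mE[\hat p_k]$ is a sum of fewer than $2^k$ terms, one for each nonempty set of positions occupied by a $Z$. By cyclicity of the trace, a term with $\ell$ such positions equals
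\[
U=\frac1{(K)_\ell}\sum_{j_1<\dots<j_\ell}\Phi(Z_{j_1},\dots,Z_{j_\ell}),\qquad
\Phi(X_1,\dots,X_\ell):=\sum_{\sigma\in\mathfrak S_\ell}\tr(X_{\sigma(1)}B_1\cdots X_{\sigma(\ell)}B_\ell).
\]
Here the $B_i$ are powers of $\Delta^\circ$ whose exponents sum to $k-\ell$. It suffices to show that $\mE[U^2]\le\rho^{2k}$.

The function $\Phi$ is linear in each argument, so the summands of $U$ are uncorrelated. Let $G_1,\dots,G_\ell$ be independent $N\times N$ matrices with i.i.d.\ standard normal entries. Replacing one argument at a time gives
\[
\mE[\Phi(Z_{j_1},\dots,Z_{j_\ell})^2]\le s^{2\ell}\,\mE[\Phi(G_1,\dots,G_\ell)^2].
\]
To bound the right side we may take $\Delta^\circ$ diagonal, by orthogonal invariance. Let $\gamma$ be the cycle $(1\,2\cdots\ell)$ and let $\gamma_\sigma:=\sigma\gamma\sigma^{-1}$. The trace indexed by $\sigma$ has the form
\[
\sum_{\alpha\in[N]^\ell}\psi_\sigma(\alpha)\prod_{i=1}^\ell G_i(\alpha_i,\alpha_{\gamma_\sigma(i)}),\qquad|\psi_\sigma(\alpha)|\le\rho^{k-\ell}.
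\]
Multiply it by the trace indexed by the identity and take expectations. A pair $(\alpha,\alpha')$ contributes only if $\alpha=\alpha'$ and $\alpha$ is constant on the cycles of $\gamma_\sigma\gamma^{-1}$. The expectation is therefore at most $\rho^{2(k-\ell)}N^{\#(\gamma_\sigma\gamma^{-1})}$, where $\#$ counts cycles.

The centralizer of $\gamma$ has order $\ell$, so the map $\sigma\mapsto\gamma_\sigma\gamma^{-1}$ takes each value at most $\ell$ times. Also $\sum_{\sigma\in\mathfrak S_\ell}N^{\#\sigma}=N(N+1)\cdots(N+\ell-1)\le(2N)^\ell$. Since the $G_i$ are exchangeable, we obtain
\[
\mE[\Phi(G_1,\dots,G_\ell)^2]\le\ell!\;\ell\,(2N)^\ell\rho^{2(k-\ell)}.
\]
Finally, $\ell\le2^\ell$ and $(K)_\ell\ge(K!)^{\ell/K}\ge(K/e)^\ell$. Thus
\[
\mE[U^2]\le\frac{\ell\,(2Ns^2)^\ell}{(K)_\ell}\rho^{2(k-\ell)}\le\Big(\frac{16e\kappa^2N}n\Big)^\ell\rho^{2(k-\ell)}\le\rho^{2k},
\]
where the last step uses $C_0\ge7$.
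\end{proof}

\subsection{Completion of the proof}
Let $\hat V$ denote CDM before clipping. The absolute values of the coefficients of $T_K$ sum to $|T_K(\mathrm i)|\le(1+\sqrt2)^K$. By Lemma~\ref{lem:cycle},
\[
\mV[\hat V]^{1/2}\le\sum_k|f_k|(2\rho)^k\le\frac\rho K5^K\le\frac{5m\rho}K .
\]

For $z=\rho\sin\varphi$, equation \eqref{eq:f} reads $f(z)=\rho(\sin\varphi-K^{-1}\sin K\varphi)$. For $|z|\le\rho/2$ this gives
\[
|z-f(z)|\le\frac\rho K,\qquad|f'(z)|\le1+\frac2{\sqrt3}\le3,\qquad|f(z)|\le\frac{K^2|z|^3}{\rho^2}.
\]
For the last bound, note that $\varphi-\sin\varphi$ and $\varphi-K^{-1}\sin K\varphi$ have the same sign and modulus at most $K^2|\varphi|^3/6$, and that $|\varphi|\le\pi|z|/(2\rho)$.

Now
\[
V-\mE[\hat V]=\tr\big(\Delta-f(\Delta)\big)+\big(\tr f(\Delta)-\tr f(\Delta^\circ)\big).
\]
The first term has modulus at most $4m\rho/K$, because $f(0)=0$ and $\Delta$ has rank at most $4m$. By Weyl's inequality, the ordered eigenvalues of $\Delta$ and $\Delta^\circ$ differ by at most $\|S-S^\circ\|$. We use the bound on $f'$ at the nonzero eigenvalues of $\Delta$, and the cubic bound at the others. By \eqref{eq:D} and \eqref{eq:K}, the second term has modulus at most
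\[
12m\|S-S^\circ\|+\frac{NK^2\|S-S^\circ\|^3}{\rho^2}\le\frac{(2m+K^2)\rho}{\sqrt N}\le\frac{3m\rho}K .
\]
The conditional MSE is thus at most $(7^2+5^2)m^2\rho^2/K^2$, and clipping does not increase it. The failure event of Lemma~\ref{lem:pilot} contributes at most $C/N\le CN/n$. Since $K\ge\frac12\log_5m$, Proposition~\ref{prop:cdm} follows. \qed

\section{Proof of the bias forced by variance reduction}\label{app:bias}
Fix an estimator $\hat V$. Write $\beta(Q)$ and $v(Q)$ for its bias and variance on the instance $Q$ of Section~\ref{sec:instances}. Put
\[
\lambda_0:=\frac1{4\kappa}\sqrt{\frac Wn},\qquad W=\min\{\ws,N\}.
\]
The next lemma describes how the bias responds to one more hidden attribute. It is a second moment calculation of the kind used for planted partitions \cite{mns}, carried out around an arbitrary instance and one degree at a time.

\begin{lemma}\label{lem:bit}
Suppose that $\max_{b,a}|Q_{ba}-\frac12|\le\eta\le\frac14$ and $v(Q)<\infty$. Let $u$ be uniform on $\{-1,1\}^N$. There are numbers $c_k(Q)$ such that, for $|s|\le\frac14$,
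\[
\mE_u[\beta(Q+suu^\top)]-\beta(Q)=-s+\sum_{k=1}^nc_k(Q)s^k .
\]
They satisfy
\[
c_1(Q)^2\le\frac{n\,v(Q)}{\ws(\frac14-\eta^2)},\qquad|c_k(Q)|\le\sqrt{v(Q)}\,\lambda_0^{-k}.
\]
\end{lemma}

\begin{proof}
Let $b_i:=t(x_i)$ and $\zeta_i:=(r_i-Q_{b_ia_i})/(Q_{b_ia_i}(1-Q_{b_ia_i}))$. Under $Q$, given all the $(x_i,a_i,e_i)$, the $\zeta_i$ are independent with mean zero and second moment at most $(\frac14-\eta^2)^{-1}\le16/3$. The likelihood ratio of $Q+suu^\top$ to $Q$ is $\prod_i(1+s\,u(b_i)u(a_i)\zeta_i)$. Its average over $u$ is $1+\sum_{k=1}^ns^k\Lambda_k$, where
\[
\Lambda_k:=\sum_{T\subset[n],\,|T|=k}\chi_T\prod_{i\in T}\zeta_i,\qquad\chi_T:=\mE_u\Big[\prod_{i\in T}u(b_i)u(a_i)\Big]\in\{0,1\}.
\]
Adding $suu^\top$ raises the value by exactly $s$. The identity therefore holds with $c_k:=\mE_Q[\hat V\Lambda_k]$. Since $\Lambda_k$ has mean zero, $c_k^2\le v(Q)\,\mE_Q[\Lambda_k^2]$.

We have $\chi_{\{i\}}=\ind\{a_i=b_i\}$, which has mean $1/\ws$. This gives the bound on $c_1$. In general the summands of $\Lambda_k$ are orthogonal, so $\mE_Q[\Lambda_k^2]\le\binom nk(16/3)^k\,\mE[\chi_{[k]}]$. By Assumption~\ref{as:design},
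\[
\mP(b_i=b,\ a_i=a)\le\frac{\mP(t(x)=b)}{\ws}\ind\{a=b\}+\frac{\kappa^2}{N^2}.
\]
Let $\bar u:=N^{-1}\sum_au(a)$. Because $\chi_{[k]}\ge0$, we may replace the law of each $(b_i,a_i)$ by this upper bound, which gives
\[
\mE[\chi_{[k]}]\le\mE_u\Big[\Big(\frac1{\ws}+\kappa^2\bar u^2\Big)^k\Big]\le k!\Big(\frac1{\ws}+\frac{2\kappa^2}N\Big)^k\le k!\Big(\frac{3\kappa^2}W\Big)^k .
\]
The middle step uses Minkowski's inequality and $\mE[\bar u^{2k}]\le(2k-1)!!\,N^{-k}\le k!\,(2/N)^k$. Hence $\mE_Q[\Lambda_k^2]\le(16\kappa^2n/W)^k=\lambda_0^{-2k}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Here $W=\ws$. Let $J:=\lfloor m/2\rfloor$ and $s:=\min\{\lambda_0/(36\kappa),\,1/(4J)\}$. Let $Q$ have the form \eqref{eq:Q} with fewer than $J$ attributes, each of amplitude $s$. Then $v(Q)\le\ws/(8n)=2\kappa^2\lambda_0^2$. Lemma~\ref{lem:bit} with $\eta=1/4$ gives
\[
c_1(Q)\le\sqrt{2/3}\le\frac56,\qquad\sum_{k\ge2}|c_k(Q)|s^k\le\frac{3\kappa s^2}{\lambda_0}\le\frac s{12}.
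\]
So some $u$ satisfies $\beta(Q+suu^\top)\le\beta(Q)-s/12$. Start from the constant matrix $1/2$ and take $J$ such steps. All the instances visited belong to $\calP_m$, and the biases at the first and the last differ by at least $Js/12$. One of the two has modulus at least $Js/24\ge c\min\{1,m\sqrt{\ws/n}\}$.
\end{proof}

\section{Proof of the lower bound for all estimators}\label{app:lower}
We draw a Poisson collection of hidden attributes. We then vary its intensity in a direction that changes the first moment of the amplitudes and keeps the next $O(\log m)$ moments fixed. Moment-matched spectra are also used in \cite{tv,yang}, and \cite{yang} changes the spectrum one entry at a time. To keep the exact leading term, we integrate by parts as in the van Trees inequality \cite{gill}, with the cosine prior of \cite{bickel}.

\begin{lemma}\label{lem:riesz}
For each integer $L\ge1$ there are $\theta_1,\dots,\theta_{4L}\in[-1,1]$ and real numbers $\nu_1,\dots,\nu_{4L}$ such that $\sum_l\nu_lP(\theta_l)=P'(0)$ for every polynomial $P$ of degree at most $L$, and
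\[
\sum_l|\nu_l|\le2L,\qquad\sum_l|\nu_l\theta_l|\le4 .
\]
\end{lemma}

\begin{proof}
The interpolation formula of M.~Riesz \cite{zygmund} states that every trigonometric polynomial $T$ of degree at most $2L$ satisfies
\[
T'(0)=\sum_{l=1}^{4L}\alpha_lT(\varphi_l),\qquad\varphi_l=\frac{(2l-1)\pi}{4L},\qquad\alpha_l=\frac{(-1)^{l+1}}{8L\sin^2(\varphi_l/2)}.
\]
Taking $T(\varphi)=\sin2L\varphi$ shows that $\sum_l|\alpha_l|=2L$. The normalized Fej\'er kernel
\[
F(\varphi):=\Big(\frac{\sin(L\varphi/2)}{L\sin(\varphi/2)}\Big)^2
\]
is even, has degree $L-1$, and satisfies $0\le F\le F(0)=1$. Moreover $|\sin\varphi|F(\varphi)\le2|\sin(\varphi/2)|\sqrt{F(\varphi)}\le2/L$. Apply the formula to $T(\varphi)=P(\sin\varphi)F(\varphi)$, and set $\theta_l:=\sin\varphi_l$ and $\nu_l:=\alpha_lF(\varphi_l)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix an estimator with $\calR:=\sup_{\calP_m}\MSE<\infty$. On $\calP_m$ we have $\beta^2+v\le\calR$. It suffices to prove the stated bound for $1/\calR$.

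\medskip\noindent\textit{Step 1: bounded $m$.}
Apply Lemma~\ref{lem:bit} at the constant matrix $1/2$ with $s=\min\{1/4,\lambda_0/2\}$. This gives $s\le2\sqrt\calR+\sqrt\calR\sum_{k\ge1}2^{-k}$, and so $1/\calR\le C(1+n/W)$. This proves the claim for $m$ below any absolute constant $m_0$.

\medskip\noindent\textit{Step 2: parameters.}
Put
\[
L:=\lceil3\log_2m\rceil,\qquad H:=\frac m{18L},\qquad\epsilon:=2e^{-H}.
\]
Choose $m_0$ so large that, for all $m\ge m_0$,
\begin{equation}\label{eq:small}
H\ge2,\qquad\epsilon\le H^{-2},\qquad\pi\sqrt\epsilon+2LH(2^{-L}+2\epsilon)\le H^{-1}.
\end{equation}
Assume $m\ge m_0$, and put
\[
\delta:=\min\Big\{\frac1{68},\ \Big(\frac{\ws}n\Big)^{1/4},\ \frac{H\lambda_0}2\Big\},\qquad\lambda:=\frac\delta H,\qquad I:=\frac n{\ws(\frac14-(17\delta)^2)} .
\]
Then $\lambda\le\min\{1/4,\lambda_0/2\}$ and $I\le16n/(3\ws)$. It follows that
\begin{equation}\label{eq:I}
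\delta^2I\le H^2,\qquad I\le\frac{4n}{\ws}(1+C\delta^2)\le\frac{4n}{\ws}+C\sqrt{\frac n{\ws}} .
\end{equation}

\medskip\noindent\textit{Step 3: the prior.}
Take $\theta_l,\nu_l$ from Lemma~\ref{lem:riesz}. For $\tau\in[-1,1]$, let $\omega$ be a random multiset of pairs $(l,u)\in[4L]\times\{-1,1\}^N$. Its multiplicities are independent Poisson variables with means $H(|\nu_l|+\tau\nu_l)2^{-N}$. Let $J$ be the size of $\omega$, and put
\[
A:=\sum_{(l,u)\in\omega}|\theta_l|,\qquad Q_\omega:=\tfrac12\mathbf 1\mathbf 1^\top+\lambda\sum_{(l,u)\in\omega}\theta_l\,uu^\top .
\]
Define
\[
\calG_0:=\{J\le8LH,\ A\le16H\},\qquad\calG:=\{J\le9LH,\ A\le17H\}.
\]
On $\calG$ we have $2J\le m$ and $\lambda A\le17\delta\le1/4$, so $Q_\omega\in\calP_m$. Adding one pair to an element of $\calG_0$ gives an element of $\calG$.

By Lemma~\ref{lem:riesz}, $\mE_\tau J\le4LH$ and $\mE_\tau A\le8H$. Both variables are Poisson sums with jumps in $[0,1]$, and such a sum $Z$ satisfies $\mE e^Z\le\exp((e-1)\mE Z)$. Markov's inequality gives $\mP_\tau(\calG_0^c)\le\epsilon$.

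\medskip\noindent\textit{Step 4: the derivative of the mean bias.}
Let $\tilde\beta(\omega):=\beta(Q_\omega)$ on $\calG$ and $\tilde\beta(\omega):=0$ elsewhere, so that $|\tilde\beta|\le\sqrt\calR$. Put $\Psi(\tau):=\mE_\tau[\tilde\beta]$. Differentiating the Poisson probabilities gives
\[
\Psi'(\tau)=H\,\mE_\tau[D(\omega)],\qquad D(\omega):=\sum_l\nu_l\,\mE_u\big[\tilde\beta(\omega+(l,u))-\tilde\beta(\omega)\big].
\]
We always have $|D|\le4L\sqrt\calR$. For $\omega\in\calG_0$, write $c_k=c_k(Q_\omega)$. Lemmas~\ref{lem:bit} and~\ref{lem:riesz} give
\[
D(\omega)=\lambda(c_1-1)+\sum_{k>L}c_k\lambda^k\sum_l\nu_l\theta_l^k .
\]
Since $\lambda\le\lambda_0/2$, the last sum has modulus at most $2L\,2^{-L}\sqrt\calR$. Therefore
\begin{equation}\label{eq:deriv}
\Big|\Psi'(\tau)-\delta\,\mE_\tau\big[(c_1-1)\ind_{\calG_0}\big]\Big|\le2LH(2^{-L}+2\epsilon)\sqrt\calR .
\end{equation}

\medskip\noindent\textit{Step 5: integration by parts.}
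Draw $\tau$ from the density $\phi(\tau)=\cos^2(\pi\tau/2)$ on $[-1,1]$. It vanishes at both ends, and $\int\phi'^2/\phi=\pi^2$. Let $\mE$ now average over $\tau$ and $\omega$, and put $B:=\mE[\tilde\beta^2\ind_{\calG_0}]\le\calR$. By the Cauchy--Schwarz inequality,
\[
\Big|\int\phi\,\Psi'\Big|=\Big|\int\phi'\,\Psi\Big|\le\pi\sqrt{\mE[\tilde\beta^2]}\le\pi\sqrt B+\pi\sqrt{\epsilon\calR}.
\]
On $\calG_0$, Lemma~\ref{lem:bit} gives $c_1^2\le I(\calR-\tilde\beta^2)$, and so $\mE[c_1\ind_{\calG_0}]\le\sqrt{I(\calR-B)}$. Integrate \eqref{eq:deriv} against $\phi$ and use \eqref{eq:small}:
\[
\delta(1-\epsilon)\le\delta\sqrt{I(\calR-B)}+\pi\sqrt B+\frac{\sqrt\calR}H\le\sqrt\calR\Big(\sqrt{\delta^2I+\pi^2}+\frac1H\Big).
\]
We square this inequality. Since $\delta^2I\le H^2$ and $(1-\epsilon)^{-2}\le1+4H^{-2}$, we obtain $\delta^2/\calR\le\delta^2I+C$. Thus $1/\calR\le I+C/\delta^2$. Finally,
\[
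\frac1{\delta^2}\le68^2+\sqrt{\frac n{\ws}}+\frac{64\kappa^2n}{WH^2},\qquad H\asymp\frac m{\log m},
\]
and the claim follows from \eqref{eq:I}.
\end{proof}

\section{Proof of the minimax error}\label{app:main}
Put $\bar n:=n/\ws$ and $\Gamma:=n\log^2m/(Nm^2)$. We show that, for every $\ws\in[2,\infty]$,
\begin{equation}\label{eq:achieve}
\frac1{\calR_m}\ge4\bar n+c\big(1+\sqrt{\bar n}+\Gamma\big).
\end{equation}
Together with Proposition~\ref{prop:lower}, this gives \eqref{eq:precision} and \eqref{eq:rate} for $\ws\ge N$. For $\ws<N$, the last term in Proposition~\ref{prop:lower} is at most $C\bar n$, so \eqref{eq:rate} holds in that case as well.

Call a record matched if $a_i=t(x_i)$. The probability of a match does not depend on $x$. The data can therefore be generated from three independent ingredients: the match indicators, an i.i.d.\ sequence of matched records, and an i.i.d.\ sequence of unmatched records. Matched rewards have mean $V$. Unmatched records have context distribution $p(x)$ and behavior policy $\pi_b(a|x)\ind\{a\ne t(x)\}/(1-1/\ws)$, which satisfies Assumption~\ref{as:few}.

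\medskip\noindent\textit{Averaging DR and CDM.}
Let $\tilde V$ be CDM computed from the first $\lceil n/4\rceil$ records of the unmatched sequence. By Proposition~\ref{prop:cdm}, its MSE is at most $1/(c'\Gamma)$ for some $c'\in(0,1]$ depending only on $\kappa$. It is independent of $\hat V_{\mathrm{DR}}$, which is unbiased with variance at most $1/(4\bar n)$. With $P:=4\bar n+c'\Gamma\le3n$, the estimator
\[
\frac{4\bar n\,\hat V_{\mathrm{DR}}+c'\Gamma\,\tilde V}{P}
\]
has MSE at most $1/P$. For $\ws=\infty$ we omit the DR term. Clip this estimator to $[0,1]$, and output $1/2$ if the logs contain fewer than $n/4$ unmatched records. By Hoeffding's inequality and $\ws\ge2$, this event has probability at most $e^{-n/8}$. Hence $\calR_m\le1/P+e^{-n/8}$, and
\begin{equation}\label{eq:first}
\frac1{\calR_m}\ge P-P^2e^{-n/8}\ge4\bar n+c'\Gamma-C .
\end{equation}

\medskip\noindent\textit{Shrinking the matched rewards.}
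Let $k\sim\mathrm{Binomial}(n,1/\ws)$ be the number of matched records, and let $\Sigma$ be the sum of their rewards. The estimator of Hodges and Lehmann \cite{hl} is $(\Sigma+\sqrt k/2)/(k+\sqrt k)$, or $1/2$ if $k=0$. A reward with mean $V$ has variance at most $V(1-V)$, so the MSE given $k$ is at most $\frac14(1+\sqrt k)^{-2}$. Also
\[
\mE\Big[\frac1{(1+\sqrt k)^2}\Big]\le\mE\Big[\frac1{1+k}\Big]=\int_0^1\Big(1-\frac y{\ws}\Big)^ndy\le\frac{1-e^{-\bar n}}{\bar n},
\]
where the last expression is $1$ at $\bar n=0$. For $\bar n\le8$, its reciprocal is $\bar n+\bar n/(e^{\bar n}-1)\ge\bar n+c$. For $\bar n>8$, Chebyshev's inequality gives $|k-\bar n|\le\bar n/2$ with probability at least $1/2$. On that event,
\[
\frac1{1+k}-\frac1{(1+\sqrt k)^2}=\frac{2\sqrt k}{(1+k)(1+\sqrt k)^2}\ge c\,\bar n^{-3/2},
\]
and so $\mE[(1+\sqrt k)^{-2}]\le\bar n^{-1}-c\,\bar n^{-3/2}$. In both cases,
\begin{equation}\label{eq:second}
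\frac1{\calR_m}\ge4\bar n+c\big(1+\sqrt{\bar n}\big).
\end{equation}

Take a convex combination of \eqref{eq:first} and \eqref{eq:second}, with a constant weight on \eqref{eq:first} small enough that its term $-C$ is absorbed. This gives \eqref{eq:achieve} and proves Theorem~\ref{thm:main}. \qed

\end{document}
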